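# Mixed memberships without pure nodes: generic identifiability and estimation in multi-layer networks with autonomous communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for the multi-layer mixed membership stochastic block model require a pure node in every community. We show that variation among layers can replace this requirement. We let the connectivity matrices be independent draws from an unknown law, allow self-loops, and assume that communities are *autonomous*: apart from a common layer density, connectivities that involve disjoint sets of communities are uncorrelated. For generic parameters, the mean and covariance of a layer on $n$ nodes then determine the smallest number $K$ of communities and the membership matrix (up to column scales if $K>n$), whenever $4\le K<n$ or $4\le K\le\binom n2-n^{3/2}-3n$. Both ends are sharp, the upper one to within $6n$. With connectivities bounded away from 0 and 1, identifiability generically fails for $K=2,3$ and for $K\ge\binom n2-n^{3/2}+3n$. For fixed $K\ge4$, a generic law and well-conditioned memberships, a polynomial-time method has per-node error of order $\sqrt{\log n/(n\rho L)}+1/\sqrt L$ from $L$ layers of sparsity $\rho$, provided that $n\rho\min(n,L)\gtrsim\log n$ and $L\le\min(n^2,n^3\rho/\log n)$. This rate is minimax optimal for smooth laws.

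## 1 Introduction

A multi-layer network records several kinds of ties on one set of nodes, and its nodes often take part in several communities. The multi-layer version (MLMMSB) of the mixed membership model of Airoldi et al. (2008) gives layer $l$ the expected adjacency matrix $\Omega_l=\rho\Pi B_l\Pi'$. Qing (2024) estimates the membership matrix $\Pi$ by searching for simplex vertices among the eigenvectors of a sum of adjacency matrices or of their squares, building on Mao et al. (2021) and Lei and Lin (2023).

This approach needs a *pure node*, one that belongs to a single community, in every community. The reason is that replacing $\Pi$ by $\Pi X$ and $B_l$ by $X^{-1}B_l(X^{-1})'$ changes no $\Omega_l$. For one layer with a full-rank connectivity matrix whose entries lie in $(0,1)$, pure nodes are necessary for identifiability (Mao et al., 2021). The known substitutes restrict $\Pi$ in other ways, through a Dirichlet law (Anandkumar et al., 2014) or through rows scattered out to the boundary of the simplex (Huang and Fu, 2019). The recent multi-layer theory of Park and Arroyo (2026) allows layer-specific degrees but keeps pure nodes. Pure nodes also force $K\le n$.

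Our starting point is the simulation design of Qing (2024), which draws the entries of each $B_l$ independently. Such independence holds in the true community coordinates and is destroyed by most matrices $X$. We keep only a small part of it, which we call autonomy (Assumption 1). Under that assumption our contributions are as follows.

- We prove that generic models are identifiable from two moments, with no pure nodes, for $4\le K\le\max\{n-1,\binom n2-n^{3/2}-3n\}$. For $K>n$ the columns of $\Pi$ are determined up to scale. In this range we also estimate $K$ consistently as $L\to\infty$ with $n$ fixed.
- We prove generic non-identifiability for $K=2,3$ and for $K\ge\binom n2-n^{3/2}+3n$, when connectivities are bounded away from 0 and 1. Thus autonomy identifies up to $n^2/2-n^{3/2}+O(n)$ communities, and no more.
- For fixed $K\ge4$, generic laws and well-conditioned $\Pi$, we give a polynomial-time estimator. In the regime of Assumption 2 its per-node error is minimax optimal for smooth laws. If also $n\rho\le\log n$, its order could not be improved even if every $B_l$ were known. A variant covers the law of $B_l$ in Qing's design for every $K\ge2$.

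Several earlier ideas are related. With fully independent entries, $\Omega_l$ would follow an independent component model (Comon, 1994; Wang and Seigal, 2024). That theory does not apply here, because entries sharing a community may be dependent and higher moments are unrestricted. Separation by decorrelation appears in Belouchrani et al. (1997) and, for matrices, in Han et al. (2024). Our quadratic form is a symmetric relative of the rearrangement of Van Loan and Pitsianis (1993). Our threshold is an analogue of the bound of Ledermann (1937) in factor analysis. The strategy of proving uniqueness through tangent spaces comes from Connelly (2005) and Chiantini and Ottaviani (2012).

Section 2 gives the model, Section 3 the methods and Section 4 the results. Section 5 concludes, and Appendix A contains the proofs.

*Notation.* A prime denotes transpose, $\mathbf 1$ is the all-ones vector, and $e_i$ is a standard basis vector. $\mathbb S_r$ is the space of symmetric $r\times r$ matrices, and $\mathbb H_r$ is its subspace with zero diagonal. A *monomial matrix* is a permutation matrix times an invertible diagonal matrix. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial, and hence almost everywhere.

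## 2 Multi-layer mixed membership model with autonomous communities

Let $\mathcal P_{n,K}$ be the set of nonnegative $n\times K$ matrices with unit row sums. Write $\pi_a$ for column $a$ of $\Pi$, and call $\pi_a/\mathbf 1'\pi_a$ the *profile* of community $a$.

**Definition 1.** Let $\Pi\in\mathcal P_{n,K}$ and $\rho\in(0,1]$. Let $B_1,\dots,B_L$ be independent copies of a random symmetric matrix $B\in[0,1]^{K\times K}$. Given these matrices, the entries $A_l(i,j)=A_l(j,i)$, $i\le j$, are independent Bernoulli variables with means given by $\Omega_l=\rho\Pi B_l\Pi'$.

Put $\bar B=\mathbb EB$ and $T_{ab,cd}=\operatorname{Cov}(B_{ab},B_{cd})$.

**Assumption 1 (autonomy).** There is a real number $\kappa$ such that
$$T_{ab,cd}=\kappa\bar B_{ab}\bar B_{cd}\qquad\text{whenever }\{a,b\}\cap\{c,d\}=\emptyset .$$

For example, suppose that a layer has an overall density $\nu$, that community $a$ has a state $\xi_a$, and that the pair $\{a,b\}$ receives a shock $\zeta_{ab}$, all independent. Then
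$$B_{ab}=\nu f_{ab}(\xi_a,\xi_b,\zeta_{ab})$$
satisfies Assumption 1 with $\kappa=\operatorname{Var}(\nu)/(\mathbb E\nu)^2$, whatever the functions $f_{ab}$ are. For constant $\nu$ this is a dissociated array, as in Aldous (1981).

Write $T=T^0+\kappa\,\bar B\otimes\bar B$, so that $T^0$ lies in the linear space of arrays that vanish on disjoint pairs. Genericity refers to $\Pi$ and to the moment parameter $\beta=(\bar B,T^0,\kappa)$. The attainable values of $\beta$ have nonempty interior, since every interior mean is attained together with every sufficiently small covariance.

When $K>n$, the equation $\Pi t=\mathbf 1$ has many solutions near $\mathbf 1$, and the column scales $t_a$ can be absorbed into $B$. The profiles are then the appropriate target.

## 3 Moment methods for mixed membership estimation

We begin with the ideal case, in which the moments of a layer are known. For a symmetric matrix $M$ and a random symmetric matrix $Y$, define quadratic forms in a symmetric matrix $W$ by
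$$q_M(W)=2\operatorname{tr}(WMWM)-(\operatorname{tr}WM)^2,\qquad Q_Y=\mathbb E\,q_{Y-\mathbb EY}.$$
The form $\sum_lq_{A_l}$ is represented by the operator $W\mapsto\sum_l\{2A_lWA_l-\operatorname{tr}(A_lW)A_l\}$. Up to self-loop terms, its value at $W=I$ is twice the sum of squared adjacency matrices. The rest of the operator carries the information that replaces pure nodes.

**Lemma 1 (Ideal decomposition).**

(a) The map $\operatorname{Cov}(Y)\mapsto Q_Y$ extends to a linear bijection from arrays with the symmetries of a covariance onto quadratic forms. Also, $Q_{XYX'}(W)=Q_Y(X'WX)$.

(b) Assumption 1 holds if and only if $Q_B(W)=\kappa q_{\bar B}(W)+\sum_aW_{aa}\gamma_a(W)$ for some linear forms $\gamma_a$ on $\mathbb S_K$.

(c) For $W\in\mathbb H_n$ we have $Q_{A_1}(W)=\rho^2Q_B(\Pi'W\Pi)$. Hence, under Assumption 1, with $M=\mathbb EA_1$ and $\phi_a(W)=\rho^2\gamma_a(\Pi'W\Pi)$,
$$Q_{A_1}(W)=\kappa q_M(W)+\sum_{a=1}^K(\pi_a'W\pi_a)\,\phi_a(W),\qquad W\in\mathbb H_n. \tag{1}$$

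The covariance of $B$ may have full rank $K(K+1)/2$, but the sum in (1) has rank at most $2K$. Our first method fits (1) directly. Both methods use a small constant $\eta>0$.

**Algorithm 1 (minimum distance).**

1. Compute $\hat M=L^{-1}\sum_lA_l$ and the form $\hat Q=L^{-1}\sum_lq_{A_l-\hat M}$ on $\mathbb H_n$.
2. For $k=1,2,\dots$, minimize the Euclidean distance from $(\hat M,\hat Q)$ to its model value with $\rho=1$. The search is over $\Pi\in\mathcal P_{n,k}$ and all $\beta$ with entries in $[-1/\eta,1/\eta]$.
3. Stop at the first $k=\hat K$ for which the distance is at most $L^{-1/4}$, or at $k=n^2$. Return the fitted profiles.

**Remark 1.** For generic parameters with $n\le K\le n(n-7)/12$, the profiles can be computed from exact moments in polynomial time. The form $q_M$ is nondegenerate on $\mathbb H_n$ for $M=I$, and hence generically. Since $2K<\frac12\binom n2$, the number $\kappa$ is the eigenvalue of largest multiplicity of the pencil $(Q_{A_1},q_M)$. The range of $Q_{A_1}-\kappa q_M$, together with the diagonal matrices, is spanned by the $n+K$ matrices $e_ie_i'$ and $\pi_a\pi_a'$ and by $K$ further matrices. All are generic after a generic change of basis. Theorem 2 of Johnston et al. (2023) finds the rank-one generators of such a space in polynomial time, in exact arithmetic, when its dimension is at most $n(n-1)/6$.

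Our second method is for large sparse networks with known $K$. It compresses each layer to a $K\times K$ matrix and looks for the coordinates in which Assumption 1 holds. For a random $Y\in\mathbb S_K$, put $Y^S=SYS'$ and
$$\Psi_Y(S,t)^2=\sum_{\{a,b\}\cap\{c,d\}=\emptyset}\Big\{\operatorname{Cov}(Y^S_{ab},Y^S_{cd})-t\,\mathbb EY^S_{ab}\,\mathbb EY^S_{cd}\Big\}^2.$$
In the *uncorrelated variant*, the sum runs over all $\{a,b\}\ne\{c,d\}$ and $t$ is fixed at $0$.

**Algorithm 2 (decorrelation of disjoint blocks).**

1. Put $d_l=A_l\mathbf 1$ and $L_0=\lfloor L/2\rfloor$. Let $\hat U$ hold the top $K$ left singular vectors of $[d_1,\dots,d_{L_0}]$. Obtain $U$ by projecting each row of $\sqrt n\,\hat U$ onto the ball of radius $1/\eta$.
2. Compute $H=\sum_{l>L_0}d_ld_l'U$ and $Z=nH(U'H)^{-1}$.
3. Let $\hat\Psi$ be the function $\Psi$ for the empirical distribution of $U'A_lU$, $l>L_0$. Let $(\hat R,\hat t)$ minimize it over an $L^{-1/2}$-net of $\{(R,t):\|R\|\le1,\ \|R^{-1}\|\le1/\eta,\ |t|\le1/\eta\}$.
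4. Put $\tilde\Pi=Z\hat R^{-1}$, and solve $\tilde\Pi s=\mathbf 1$ by least squares. Obtain $\hat\Pi$ by projecting each row of $\tilde\Pi\operatorname{diag}(s)$ onto the probability simplex.

The net has $L^{O(K^2)}$ points, so the running time is polynomial for fixed $K$. Neither $\rho$ nor the law of $B$ is an input.

## 4 Main results

Put $K_\pm(n)=\binom n2-n^{3/2}\pm3n$.

**Theorem 1 (Identifiability).** Let $4\le K\le\max\{n-1,K_-(n)\}$, and fix $\rho$. Under Assumption 1, the following hold for generic $(\Pi,\beta)$.

(a) Suppose that another model with at most $K$ communities satisfies Assumption 1 and gives $A_1$ the same mean and covariance. Then it has exactly $K$ communities and the same profiles, up to relabelling. If $K\le n$, it has the same membership matrix, up to relabelling.

(b) Let $n$ be fixed and $L\to\infty$. For sufficiently small $\eta$, Algorithm 1 satisfies $\mathbb P(\hat K=K)\to1$, and its profiles have error $O_P(L^{-1/2})$ up to relabelling.

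The competing model in (a) need not be generic.

**Theorem 2 (Non-identifiability).** Suppose that $K\in\{2,3\}$ and $n\ge K$, or that $n\ge2$ and $K\ge K_+(n)$. Let Assumption 1 hold with generic $(\Pi,\beta)$, and let the entries of $B$ be bounded away from 0 and 1. Then there are $\Pi^*\in\mathcal P_{n,K}$ with a different set of profiles, and a random symmetric $B^*\in[0,1]^{K\times K}$ satisfying Assumption 1, such that
$$\Pi^*B^*\Pi^{*\prime}=\Pi B\Pi'\quad\text{almost surely.}$$

In these cases Assumption 1 is insufficient even if the matrices $\Omega_l$ are observed exactly. Higher moments therefore cannot move the threshold.

For large networks we need a quantitative form of identifiability. Call the law of $B$ *regular* if $\Psi_B(I,\kappa)=0$ and, on every compact set of pairs $(S,t)$ with $S$ invertible, there is a constant $C$ such that
$$\operatorname{dist}(S^{-1},\{\text{monomial matrices}\})\le C\,\Psi_B(S,t).$$
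This property does not involve $\Pi$.

**Lemma 2 (Regular laws).**

(a) Under Assumption 1 with $K\ge4$, the law of $B$ is regular for generic $\beta$.

(b) Let $K\ge2$, and let the entries $B_{ab}$, $a\le b$, be uncorrelated with positive variances. Put $\Lambda_{aa}=\operatorname{Var}B_{aa}$ and $\Lambda_{ab}=2\operatorname{Var}B_{ab}$ for $a\ne b$. The law is regular for the uncorrelated variant if and only if no two rows of $\Lambda$ are proportional.

Independent uniform entries, as in Qing (2024), give $\Lambda=(2\,\mathbf 1\mathbf 1'-I)/12$, which satisfies (b).

**Condition 1.** The number $K$ and the law of $B$ are fixed. The law is regular for the variant of $\Psi$ being used, and its covariance on $\mathbb S_K$ is nonsingular. Also, $\lambda_K(\Pi'\Pi)\ge c_0n$ for a constant $c_0>0$.

**Assumption 2 (sparsity).** $n\rho\min(n,L)\ge C_0\log n$ and $C_0\le L\le\min(n^2,\,n^3\rho/\log n)$.

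The upper limit on $L$ is automatic when $L\le n$. With $\mathcal P$ ranging over permutation matrices, define
$$\operatorname{err}(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,\qquad\varepsilon=\sqrt{\frac{\log n}{n\rho L}}+\frac1{\sqrt L}.$$

**Theorem 3 (Per-node error rate).** Let Condition 1 hold, let $\alpha>0$, and fix $\eta\le\min(\sqrt{c_0}/4,\,1/|\kappa|)$. There are constants $C_0$ and $C$, depending only on $\alpha,\eta,c_0$ and the law of $B$, such that under Assumption 2, Algorithm 2 satisfies
$$\operatorname{err}(\hat\Pi,\Pi)\le C\varepsilon$$
with probability at least $1-\alpha$.

**Theorem 4 (Minimax lower bound).** Let $K\ge2$ and $c_0\le1/(16K)$. Suppose that $(B_{ab})_{a\le b}$ has a density whose square root is continuously differentiable, with compact support in the open unit cube. There is $c>0$ such that, whenever $n\ge2K$ and $n\rho L\ge\log n$,
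$$\inf_{\hat\Pi}\ \sup_{\Pi\in\mathcal P_{n,K}:\ \lambda_K(\Pi'\Pi)\ge c_0n}\mathbb P\{\operatorname{err}(\hat\Pi,\Pi)\ge c\varepsilon\}\ge\tfrac14 .$$
This holds even if $\rho$ and the law of $B$ are known. With only the first term of $\varepsilon$, it holds even if $B_1,\dots,B_L$ are known.

Affine images of a smooth bump density realize an open set of values of $\beta$. For $K\ge4$, Theorems 3 and 4 both apply to almost all of them.

We compare these results with earlier ones.

- The three methods of Qing (2024) always output $K$ pure rows, so their error is at least $2(1-\max_{i,a}\Pi(i,a))$. Theorem 3 allows all rows of $\Pi$ to lie in a fixed small neighbourhood of the centre of the simplex. In exchange it requires random layers with a regular law, whereas Qing's $B_l$ are deterministic.
- Purity becomes something one can check, since $\max_i\hat\Pi(i,a)$ estimates $\max_i\Pi(i,a)$ to within $C\varepsilon$, up to relabelling.
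- For $L\le n$, Theorem 3 needs only $n\rho L\gtrsim\log n$, even if $\bar B$ has rank one. The guarantees for squared aggregates need $n\rho\sqrt L\gtrsim\sqrt{\log n}$. There is no conflict with the computational barrier of Lei et al. (2024), whose hard example has a singular covariance.

## 5 Conclusion

Under autonomy, layer fluctuations generically identify mixed memberships without pure nodes, from four communities up to $n^2/2-n^{3/2}+O(n)$ of them. For fixed $K$ and sparse layers, Theorems 3 and 4 show that this comes at no cost in rate. The exact threshold between $K_-(n)$ and $K_+(n)$ remains open. So do the dependence of the error on a growing $K$ and the extension to layer-specific node degrees. We have not tested the methods numerically.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $T$ be the covariance of $Y$. Expanding the traces gives
$$Q_Y(W)=\sum_{a,b,c,d}\tilde T_{ab,cd}W_{ab}W_{cd},\qquad\tilde T_{ab,cd}=T_{ac,bd}+T_{ad,bc}-T_{ab,cd}.$$
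The array $\tilde T$ has the same symmetries as $T$, and
$$2T_{ab,cd}=\tilde T_{ac,bd}+\tilde T_{ad,bc}. \tag{2}$$
This gives the bijection. Cyclicity of the trace gives $q_{XMX'}(W)=q_M(X'WX)$, which completes (a).

For (b), apply the same map to $T^0$, whose form is $Q_B-\kappa q_{\bar B}$. This form equals $\sum_aW_{aa}\gamma_a(W)$ for some $\gamma_a$ exactly when it vanishes on $\mathbb H_K$. That means $\tilde T^0_{ab,cd}=0$ for all $a\ne b$ and $c\ne d$. By (2), this condition implies that $T^0$ vanishes on disjoint pairs.

Conversely, suppose that $T^0$ vanishes on disjoint pairs, and let $a\ne b$ and $c\ne d$. If the four indices are distinct, all three terms of $\tilde T^0_{ab,cd}$ vanish. Otherwise we may assume $a=c$, and then $\tilde T^0_{ab,ad}=T^0_{aa,bd}=0$.

For (c), let $E_{ij}=e_ie_j'+e_je_i'$ for $i<j$, and let $E_{ii}=e_ie_i'$. By conditional independence, $\operatorname{Cov}(A_1)-\operatorname{Cov}(\Omega_1)$ is a linear combination of the arrays $E_{ij}\otimes E_{ij}$. Direct calculation gives
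$$q_{E_{ij}}(W)=4W_{ii}W_{jj}\quad(i<j),\qquad q_{E_{ii}}(W)=W_{ii}^2. \tag{3}$$
These forms vanish on $\mathbb H_n$, so $Q_{A_1}=Q_{\Omega_1}$ there. Now use (a) and (b). ∎

### A.2 Proof of Theorem 1

We work in two settings:

- **(I)** $r=K\ge4$ and $\mathcal W=\mathbb S_K$;
- **(II)** $r=n\le K\le K_-(n)$ and $\mathcal W=\mathbb H_n$.

For vectors $x,v$ of length $r$, let $x\circ v$ be the linear form $W\mapsto x'Wv$ on $\mathcal W$. It is represented by the matrix $(xv'+vx')/2$, modulo diagonal matrices in setting (II).

Let $\theta=(X,\phi,M,\kappa)$, where $X=[x_1,\dots,x_K]$ is an $r\times K$ matrix, the $\phi_a$ lie in the dual space $\mathcal W^\vee$, $M\in\mathbb S_r$ and $\kappa\in\mathbb R$. Define
$$F(\theta)=\Big(M,\ \kappa q_M+\sum_a(x_a\circ x_a)\,\phi_a\Big).$$
Put $V=\mathcal W^\vee/\operatorname{span}\{x_a\circ x_a\}$. Inside the space $\operatorname{Sym}^2V$ of quadratic forms generated by $V$, let
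$$\mathcal T=\Big\{\sum_a\phi_a\cdot(x_a\circ v_a):\ v_1,\dots,v_K\text{ arbitrary}\Big\}.$$
Since $x_a\circ x_a=0$ in $V$, we have $\dim\mathcal T\le K(r-1)$.

**Lemma 3.** Let $F$ be any real polynomial map, and let $\mathcal F=F^{-1}(F(\theta))$. For generic $\theta$:

(i) at every point of $\mathcal F$, the differential $dF$ has its maximal rank and the same image as $dF_\theta$;

(ii) on every compact set, $\operatorname{dist}(\theta^*,\mathcal F)\le C\|F(\theta^*)-F(\theta)\|$ for some $C$.

*Proof.* Complexify $F$, and let $\mathcal Z$ be the Zariski closure of its image. By generic smoothness (Hartshorne, 1977, III.10.7), $F$ is a submersion over a nonempty Zariski open subset of the smooth locus of $\mathcal Z$. A generic real $\theta$ maps into this subset. At every point of its fibre, the complex image of $dF$ is the tangent space of $\mathcal Z$ at $F(\theta)$. This proves (i). The constant rank theorem gives (ii) near each point of $\mathcal F$, and compactness gives the rest. ∎

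The next lemma is the main step.

**Lemma 4.** In settings (I) and (II), the following holds for generic $(X,\phi)$. For every nonzero $u\in V$, the subspace $\{w\in V:uw\in\mathcal T\}$ has codimension at least two.

*Proof.* Work over $\mathbb C$. Consider the Zariski open set on which the $x_a\circ x_a$ are independent and $\dim\mathcal T=K(r-1)$. There, $V$ and $\operatorname{Sym}^2V/\mathcal T$ are vector bundles. The condition that $w\mapsto uw\bmod\mathcal T$ has rank at most one is closed in the projective bundle $\mathbb P(V)$, so its projection to the parameters is closed. It therefore suffices to find one point of this open set at which the conclusion holds.

*Setting (I).* Take $x_a=e_a$. Then $V$ has a basis $y_{ab}=e_a\circ e_b$ indexed by the edges of the complete graph on $\mathbb Z/K\mathbb Z$. Take $\phi_a=y_{a,a+1}$. The space $\mathcal T$ is spanned by the $K(K-1)$ distinct monomials $y_{a,a+1}y_{ab}$, $b\ne a$.

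For each edge $e$ there are two edges $f$ for which $y_ey_f$ is not among these monomials. One is an edge disjoint from $e$. The other is $\{a+1,a+3\}$ if $e=\{a,a+1\}$ for some $a$, and is $e$ itself otherwise. Choose $e$ with $u_e\ne0$. Then $uw\in\mathcal T$ forces the two independent equations $u_ew_f+u_fw_e=0$.

*Setting (II).* The hypotheses imply $n\ge18$. Put $m=\lceil\sqrt n\,\rceil\le n/3$ and
$$h=\tbinom n2-K\ge m(n-1)+2n.$$
Split $\{1,\dots,K\}$ into *groups* $G_1,\dots,G_s$, with $s\le m(n-1)$, of sizes
$$m_g\le m+1-\lceil g/(n-1)\rceil.$$
This is possible because these bounds sum to $(n-1)m(m+1)/2\ge K$. They imply
$$m_g(n-1)+g\le(m+1)(n-1). \tag{4}$$
Pack whole groups greedily into *bundles* of at most $n$ indices. Each bundle except the last has more than $2n/3$ indices, so the number $p$ of bundles is at most $n$.

Choose $X$ generic. Rank-one matrices span $\mathbb S_n$, so generic rank-one matrices are independent modulo a fixed subspace as long as their number does not exceed its codimension. We may count the $e_ie_i'$ among them, because a change of basis takes $n$ generic vectors to the $e_i$. This gives $\dim V=h$ and the following two properties.

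1. If $\sum_{a\in G_g}x_a\circ v_a$ vanishes in $V$, then as a matrix it lies in the span of the $x_ax_a'$, $a\in G_g$. Indeed, such sums form a space of dimension at most $m_gn$. The other $n+K-m_g$ rank-one matrices are independent modulo that space, since $m_g(n-1)\le h$.
2. Within a bundle, the vectors $x_a$ are independent. The elements $x_a\circ x_b$, with $a<b$ in a common group of that bundle, are independent in $V$, since there are at most $n(m-1)/2\le h$ of them.

For $j\le p$, let $N_j\subset V$ be the span of the elements in property 2 for bundle $j$. For $g\le s$, let $N_{p+g}\subset V$ be the space of sums $\sum_{a\in G_g}x_a\circ v_a$, which has dimension at most $m_g(n-1)$. These dimension bounds and (4) give
$$\dim N_k+k-1\le h-2\quad\text{for all }k,\qquad p+s\le h-2.$$
Choose generic $z_1,\dots,z_{p+s}\in V$, and put $I_k=\operatorname{span}(z_1,\dots,z_k)$. The $z_k$ are independent, and $N_k\cap I_{k-1}=0$. For an index $a$ in group $g$ and bundle $j$, choose $\phi_a$ with class
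$$\phi_a=z_{p+g}+a\,z_j.$$

Let $\tau=\sum_a\phi_a\cdot(x_a\circ v_a)$, where some $v_a$ is not a multiple of $x_a$. We claim that, for some $k$,
$$\tau\equiv z_k\,y\pmod{I_{k-1}V}\qquad\text{with }0\ne y\in N_k. \tag{5}$$
If the sum $\sum_{a\in G_g}x_a\circ v_a$ is nonzero in $V$ for some $g$, take the largest such $g$ and $k=p+g$.

Otherwise, by property 1, we can subtract multiples of $x_a$ from $v_a$ so that every group sum vanishes as a matrix. The $x_a$ in a group are independent. Hence $v_a=\sum_{b\in G_g}\omega_{ab}x_b$ for $a\in G_g$, where $\omega_{ab}=-\omega_{ba}$ and $\omega\ne0$. In $\tau$, the element $z_j$ is now multiplied by
$$\sum(a-b)\,\omega_{ab}\,x_a\circ x_b\in N_j,$$
where the sum runs over the pairs of property 2 in bundle $j$. By that property this is nonzero for some $j$, and the largest such $j$ gives (5).

A polynomial ring modulo linear forms has no zero divisors. So (5) gives $\tau\ne0$, and thus $\dim\mathcal T=K(n-1)$. It also shows that $k$ is the least index with $\tau\in I_kV$.

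Now let $uw\in\mathcal T$ with $u,w\ne0$. If $u\notin I_{p+s}$, then $w\in I_{p+s}$. Otherwise let $k_0$ be the least index with $u\in I_{k_0}$, and apply (5) to $\tau=uw$, so that $k\le k_0$. If $k<k_0$, then $w\in I_{k_0-1}$. If $k=k_0$, cancelling $z_k$ gives $w\in N_{k_0}+I_{k_0-1}$. In all cases $w$ lies in a subspace that depends only on $u$ and has codimension at least two. ∎

**Lemma 5.** In settings (I) and (II), for generic $\theta$, the equality $F(\theta^*)=F(\theta)$ implies $X^*=XD$ for a monomial matrix $D$.

*Proof.* The vectors in the image of $dF_\theta$ with first component zero have second component
$$\dot\kappa\,q_M+\sum_a\big\{(x_a\circ x_a)\dot\phi_a+2\phi_a\cdot(x_a\circ\dot x_a)\big\}. \tag{6}$$
In $\operatorname{Sym}^2V$ these lie in $\mathbb Rq_M+\mathcal T$. Varying $\phi_b^*$ shows that the image of $dF_{\theta^*}$ contains $(0,(x_b^*\circ x_b^*)w)$ for every $w$. By Lemma 3(i), the class $u$ of $x_b^*\circ x_b^*$ in $V$ satisfies $uV\subset\mathbb Rq_M+\mathcal T$. Then $\{w:uw\in\mathcal T\}$ has codimension at most one, so $u=0$ by Lemma 4.

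In setting (I), this says that $x_b^*x_b^{*\prime}$ is diagonal in the basis $x_1,\dots,x_K$. Hence $x_b^*$ is a multiple of some $x_a$. In setting (II) we use a known fact: the span of at most $\binom n2$ generic rank-one symmetric $n\times n$ matrices contains no rank-one matrices other than their multiples (Wang and Seigal, 2024, Theorem 4.1). Since $n+K\le\binom n2$, each $x_b^*$ is a multiple of some $x_a$ or some $e_i$. In the latter case $x_b^*\circ x_b^*=0$ on $\mathcal W$.

Suppose that no $x_b^*$ is a nonzero multiple of a given $x_a$. Modulo the forms $x_d\circ x_d$ with $d\ne a$, we get $(x_a\circ x_a)\phi_a=(\kappa^*-\kappa)q_M$. This confines the class of $\phi_a$ to a line in a space of dimension at least two, which fails generically. So all $K$ directions occur among the $K$ vectors $x_b^*$. ∎

*Transfer to the model parameters.* The model supplies points
$$\theta=\big(X,\ \gamma_a(X'\,\cdot\,X),\ X\bar BX',\ \kappa\big), \tag{7}$$
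with $X=I$ in setting (I) and $X=\Pi$ in setting (II). The conclusions of Lemmas 3(ii) and 5 are unchanged by the rescalings $(x_a,\phi_a)\mapsto(t_ax_a,t_a^{-2}\phi_a)$. In setting (I) they are also unchanged by a change of basis. These operations bring a generic $X$ to a matrix with unit row sums, or to $I$, respectively.

Let $P$ be a nonzero polynomial that vanishes wherever the conclusions fail. The linear maps $\gamma\mapsto\phi$ and $\bar B\mapsto M$ are onto when $X$ has rank $r$. So $P$, composed with one suitable operation of the above kind, does not vanish identically on the points (7). Finally, $\gamma\mapsto T^0$ is linear and onto by Lemma 1. The conclusions therefore hold at a point (7) for generic $(\Pi,\beta)$.

*Proof of (a).* We use no positivity constraints on the competitor. We may thus divide out $\rho$ and absorb $\rho^*/\rho$ into $B^*$. If $K\ge n$, pad $\Pi^*$ with zero columns and apply Lemma 5 to (1).

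Let $K<n$. Generically, $\bar B$ is invertible, $\Pi$ has rank $K$, and its column space contains no $e_i$. Equality of the means forces the competitor to have $K$ columns, with $\Pi^*=\Pi X^*$.

The map $W\mapsto\Pi'W\Pi$ takes $\mathbb H_n$ onto $\mathbb S_K$. Otherwise some nonzero $\Pi S\Pi'$ would be diagonal, which would put some $e_i$ in the column space. By Lemma 1, $X^*B^*X^{*\prime}$ therefore has the same mean and the same form $Q$ as $B$. Lemma 5 in setting (I) shows that $X^*$ is monomial.

In both cases $\Pi^*=\Pi D$ with $D$ monomial. If $K\le n$, the unit row sums give $D\mathbf 1=\mathbf 1$, so $D$ is a permutation matrix.

*Proof of (b).* The proof of (a) used only the pair $(M,Q_{A_1}|_{\mathbb H_n})$, which $(\hat M,\hat Q)$ estimates with error $O_P(L^{-1/2})$. For $k<K$, the compact set of fitted values misses this pair. For $k=K$ and small $\eta$, it contains the pair. Hence $\mathbb P(\hat K=K)\to1$.

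Apply Lemma 3(ii) to the polynomial map from $(\Pi,\beta)$ to this pair. The fitted parameter is within $O_P(L^{-1/2})$ of the true fibre. On that fibre the columns are nonzero multiples of the $\pi_a$. On its compact subsets the multiples are bounded away from zero, so normalizing the columns preserves the rate. ∎

### A.3 Proof of Theorem 2

Use the map $F$ with $\mathcal W=\mathbb S_r$. Take $r=K$ and $X=I$ in the first case of the theorem. In the second, where $K\ge n$, take $r=n$ and $X=\Pi$. By the transfer argument above, $dF$ generically has maximal rank at a point (7). Near that point the fibre is a manifold with tangent space $\ker dF$. Generically $T$ is nonsingular, and $\Pi$ has full rank, positive entries and distinct profiles.

Now $h=\dim V=\max\{\binom{r+1}2-K,0\}$. Consider the linear map
$$(\dot x_a\bmod x_a)_a\longmapsto\sum_a\phi_a\cdot(x_a\circ\dot x_a)\in\operatorname{Sym}^2V,$$
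from dimension $K(r-1)$ to dimension $\binom{h+1}2$.

- For $K=2$ the dimensions are 2 and 1, so the map has a nonzero kernel.
- For $K\ge K_+(n)$ it also has a nonzero kernel. Either $h=0$, or $h\le n^{3/2}-2n$ and $2K(n-1)-h(h+1)\ge2n^{5/2}+n^{3/2}-3n>0$.
- For $K=3$ both dimensions are 6. The map either has a nonzero kernel or takes the value $q_M$, which is nonzero in $\operatorname{Sym}^2V$ by (2), because $\bar B_{11}\bar B_{22}\ne0$.

In every case we can choose $\dot\kappa$ and $\dot\phi$ so that (6) vanishes while some $\dot x_a$ is not parallel to $x_a$. So the fibre contains points $\theta^*$ arbitrarily near $\theta$ with a different set of column directions. Since $X^*$ has rank $r$, we can rescale its columns by factors near one to get $X^*\mathbf 1=\mathbf 1$. Put $\Pi^*=\Pi X^*$ in the first case and $\Pi^*=X^*$ in the second. Then $\Pi^*\in\mathcal P_{n,K}$.

It remains to construct $B^*$. The maps $\Phi(S)=XSX'$ and $\Phi_*(S)=X^*SX^{*\prime}$ are close, and both are onto $\mathbb S_r$. Choose $\bar B^*$ near $\bar B$ with $\Phi_*\bar B^*=M$. Choose $\gamma_a^*$ near $\gamma_a$ with $\phi_a^*(W)=\gamma_a^*(X^{*\prime}WX^*)$.

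By Lemma 1, the form $\kappa^*q_{\bar B^*}+\sum_aW_{aa}\gamma_a^*$ corresponds to a positive definite $T_*$ near $T$. It satisfies Assumption 1 with mean $\bar B^*$, and
$$\Phi_*T_*\Phi_*'=\Phi T\Phi'=:\Sigma .$$
The matrices $\Sigma^{-1/2}\Phi_*T_*^{1/2}$ and $\Sigma^{-1/2}\Phi T^{1/2}$ are close and have orthonormal rows. Hence $\Phi_*T_*^{1/2}O=\Phi T^{1/2}$ for an orthogonal $O$ near the identity. Define
$$B^*=\bar B^*+T_*^{1/2}OT^{-1/2}(B-\bar B).$$
It has mean $\bar B^*$ and covariance $T_*$, and $\Phi_*B^*=\Phi B$. It is uniformly close to $B$, so its entries lie in $[0,1]$. ∎

### A.4 Proof of Lemma 2

Write $\psi=\Psi_B(S,t)$ and $X=S^{-1}$. By compactness we need only treat small $\psi$.

(a) Setting the disjoint-pair entries of $\operatorname{Cov}(SBS')-t\,(S\bar BS')^{\otimes2}$ to zero changes this array by $O(\psi)$. By Lemma 1,
$$Q_{SBS'}(W)=t\,q_{S\bar BS'}(W)+\sum_aW_{aa}\gamma^*_a(W)+O(\psi)\|W\|^2$$
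with bounded $\gamma^*_a$. Substitute $X'WX$ for $W$. This gives a bounded $\theta^*$, with first component $X$, such that $\|F(\theta^*)-F(\theta)\|=O(\psi)$. Here $\theta$ is the point (7) of setting (I). Lemmas 3(ii) and 5 place $X$ within $O(\psi)$ of a monomial matrix.

(b) By (3), a matrix has uncorrelated entries exactly when its form $Q$ depends only on the diagonal of $W$. Also $Q_B(W)=\sum_{a,b}\Lambda_{ab}W_{aa}W_{bb}$. Put $D_v=\operatorname{diag}(\Lambda v)$. The bilinear form of $Q_{SBS'}$, evaluated at $W$ and $X'\operatorname{diag}(v)X$, equals $\operatorname{tr}(WSD_vS')$. Taking $W\in\mathbb H_K$ shows that $SD_vS'$ is within $O(\psi)$ of a diagonal matrix.

If no two rows of $\Lambda$ are proportional, choose $v$ so that $\Delta=D_vD_{\mathbf 1}^{-1}$ has distinct diagonal entries. Then
$$S\Delta S^{-1}=(SD_vS')(SD_{\mathbf 1}S')^{-1}$$
is within $O(\psi)$ of a diagonal matrix $D$. Hence $(\Delta_{aa}-D_{bb})X_{ab}=O(\psi)$. In each column of $X$, all entries but one are therefore $O(\psi)$. Since $X^{-1}$ is bounded, $X$ is within $O(\psi)$ of a monomial matrix.

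If rows $a$ and $b$ are proportional, let $O$ be a small nontrivial rotation of the $(a,b)$ plane, and put $S=D_{\mathbf 1}^{1/2}OD_{\mathbf 1}^{-1/2}$. Then $SD_vS'=D_v$ for all $v$. So $\psi=0$, although $S$ is not monomial. ∎

### A.5 Proof of Theorem 3

The constants below do not depend on $C_0$, which is chosen large at the end. This makes $n$ and $L$ large and $\varepsilon$ small. The constants are chosen so that the failure probabilities sum to at most $\alpha$. Assumption 2 gives
$$\frac1n+\frac{\log n}{n^2\rho}\le\varepsilon. \tag{8}$$

*Step 1: compression.* Put $\bar\pi=\Pi'\mathbf 1/n$ and $b_l=B_l\bar\pi$, so that $\mathbb E(d_l\mid B_l)=n\rho\Pi b_l$. Since $T$ is nonsingular and $\|\bar\pi\|^2\ge1/K$, we have $\mathbb Eb_lb_l'\succeq cI$. By Chebyshev's inequality, the average of $b_lb_l'$ over either half of the layers is at least $cI/2$. The conditional mean of $[d_1,\dots,d_{L_0}]$ thus has $K$-th singular value at least $c\,n\rho\sqrt{nL}$.

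Given the $B_l$, the deviation from this mean is a sum of the independent matrices $(A_l-\Omega_l)(i,j)\,(e_i+e_j)e_l'$, with $e_i$ in place of $e_i+e_j$ for loops. They have norm at most 2. Their row and column variance sums have norm at most $v=Cn\rho(n+L)$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability that the sum has norm at least $x$ by $(n+L)\exp\{-x^2/(2v+4x/3)\}$. So the norm is at most $C\sqrt{n\rho(n+L)\log n}$.

By Wedin's theorem, the column space of $\Pi$ has an orthonormal basis $U_0$ with
$$\|\hat U-U_0\|_F\le C\sqrt{\frac{\log n}{n\rho\min(n,L)}}\le CC_0^{-1/2}.$$
The rows of $\sqrt n\,U_0$ have norm at most $c_0^{-1/2}\le1/\eta$, so the row projection does not increase the error. Hence $G=U'\Pi/n$ has singular values in $[\sqrt{c_0}/2,2]$. From now on we condition on the first half of the layers.

*Step 2: decorrelation.* Rescaling does not change the minimizer, so put $Y_l=U'A_lU/(n^2\rho)$. The rows of $U$ are bounded, and therefore
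$$\mathbb E(Y_l\mid B_l)=GB_lG',\qquad\mathbb E\|Y_l-GB_lG'\|^2\le C/(n^2\rho).$$
Also $\|Y_l\|\le C\,\mathbf 1'd_l/(n^2\rho)$ has a bounded fourth moment. By Chebyshev's inequality and (8), the sample mean and covariance of the $Y_l$ are within $C\varepsilon$ of the mean and covariance of $GBG'$. Thus
$$|\hat\Psi(R,t)-\Psi_B(RG,t)|\le C\varepsilon$$
uniformly on the search set.

The point $(G^{-1}/\|G^{-1}\|,\kappa)$ lies in the search set, and the Lipschitz function $\Psi_B(RG,t)$ vanishes there. It follows that $\Psi_B(\hat RG,\hat t)\le C\varepsilon$. Regularity gives
$$(\hat RG)^{-1}=D+O(\varepsilon), \tag{9}$$
where $D$ is monomial and $\|D\|,\|D^{-1}\|\le C$.

*Step 3: row-wise bounds.* Put $L_1=L-L_0$, $y_l=U'd_l/(n^2\rho)$ and $\xi_l=d_l-n\rho\Pi b_l$. With sums over $l>L_0$,
$$\frac{H}{n^3\rho^2L_1}=\Pi\Gamma+E,\qquad\Gamma=\frac1{L_1}\sum_lb_ly_l',\qquad E=\frac1{n\rho L_1}\sum_l\xi_ly_l'.$$
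We have $\mathbb E\|y_l-Gb_l\|^2\le C/(n^2\rho)$. Markov's inequality and Step 1 then give $\|\Gamma\|,\|\Gamma^{-1}\|\le C$.

By Bernstein's inequality, with probability $1-O(1/n)$, for all $i$ and $l$,
$$\mathbf 1'd_l\le Cn^2\rho,\qquad d_l(i)\le C(n\rho+\log n),\qquad\sum_ld_l(i)\le Cn\rho L.$$
Let $y_l^{(i)}$ be $y_l$ computed after deleting the edges at node $i$. On the event above, $\|y_l^{(i)}\|\le C$.

Condition on the $B_l$ and on all edges not incident to $i$. The sum of $\xi_l(i)y_l^{(i)}$ over the layers with $\|y_l^{(i)}\|\le C$ is then a sum of independent, bounded, centred edge terms, with total variance at most $Cn\rho L$. With probability $1-n^{-2}$, its norm is at most $C\sqrt{n\rho L\log n}$.

Finally, $\|y_l-y_l^{(i)}\|\le Cd_l(i)/(n^2\rho)$ and $|\xi_l(i)|\le C(n\rho+\log n)$. A union bound and (8) give
$$\max_i\|e_i'E\|\le C\sqrt{\frac{\log n}{n\rho L}}+C\,\frac{n\rho+\log n}{n^2\rho}\le C\varepsilon .$$
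Hence $Z=(\Pi\Gamma+E)(G\Gamma+U'E/n)^{-1}$ equals $\Pi G^{-1}$ up to $O(\varepsilon)$ in every row.

*Step 4: scaling.* By (9), $\tilde\Pi$ equals $\Pi D$ up to $O(\varepsilon)$ in every row. Its smallest singular value is at least $c\sqrt n$, and $\|\tilde\Pi D^{-1}\mathbf 1-\mathbf 1\|\le C\varepsilon\sqrt n$. So $s=D^{-1}\mathbf 1+O(\varepsilon)$. The matrix $D\operatorname{diag}(D^{-1}\mathbf 1)$ is monomial with unit row sums, and is therefore a permutation matrix. Projection onto the simplex does not increase the Euclidean error of a row. ∎

### A.6 Proof of Theorem 4

Let row $i$ of $\Pi_0$ be $\frac12e_a'+\frac1{2K}\mathbf 1'$, where $a\equiv i\pmod K$. Then $\lambda_K(\Pi_0'\Pi_0)\ge n/(8K)$, so the small perturbations below stay in the parameter class. It suffices to treat the two terms of $\varepsilon$ separately.

For the first term, put $\delta=c\sqrt{\log n/(n\rho L)}$. Obtain $\Pi_i$ by adding $\delta(e_1-e_2)'$ to row $i$ of $\Pi_0$. These $n$ matrices are at mutual distance at least $2\delta$ in the loss. All edge probabilities lie in $[c_1\rho,1-c_1]$ for a constant $c_1>0$. Two hypotheses differ in at most $2nL$ of these probabilities, each by at most $C\rho\delta$. Given the $B_l$, their Kullback–Leibler divergence is thus at most $Cn\rho L\delta^2\le\frac14\log n$, for small $c$. By Fano's inequality, any estimator has error at least $\delta$ with probability at least $1/4$ under one of the hypotheses.

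For the second term, put $\delta=c/\sqrt L$ and $X=(1-\delta)I+\delta\mathbf 1\mathbf 1'/K$. Comparing the largest entries in a row shows that $\operatorname{err}(\Pi_0X,\Pi_0)\ge\delta/4$. The data have the same law under $(\Pi_0X,B)$ as under $(\Pi_0,XBX')$. By the smoothness assumption, the Hellinger distance between the laws of $B$ and $XBX'$ is $O(\delta)$. Data processing then bounds the total variation distance between the two data laws by $C\delta\sqrt L\le1/2$. Le Cam's two-point bound completes the proof. ∎
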